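# Provably tight last-iterate privacy attacks on linear SVMs and ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy of DP-SGD is accounted for as if every iterate were published, although usually only the final model is. This accounting is known to be tight for the final model if the attacker may design the loss function. It has been open whether it is tight for standard models and losses, where the attacker can only supply training samples.

We prove that it is. For linear SVMs and for ReLU networks of any depth, poison samples placed in unused input directions make training record its own privacy loss in the weights. Queries to the final model then attain the entire composition privacy curve to any accuracy. For SVMs, a number of poison samples per batch that is polylogarithmic in the number of steps suffices, and predictions on clean data do not change. We also prove that a vanishing number per batch does not suffice.

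## I. Introduction

The standard analysis of DP-SGD [1] composes $T$ subsampled Gaussian mechanisms. It is tight against an attacker who sees all iterates [13]. For smooth convex losses, hiding the iterates can improve privacy [9], [2], and audits of final neural networks usually find much less leakage than composition allows [15]. This has motivated a search for better last-iterate accountants beyond the smooth convex case [2], [4], [6].

Annamalai [3] and Steinke et al. [15] ruled out a better accountant for *all* losses, by designing losses whose purpose is to remember the trajectory. Their results leave the following question open: *Is composition tight for the final model when the architecture and the loss are standard, and only the data is adversarial?*

We answer it affirmatively, starting from the backdoor attack of Peinemann et al. [14]. They observe that a poison sample in an unused direction splits training into an independent benign part and malicious part. The sample's length controls its imprint, and in a ReLU network homogeneity exposes the imprint at test time. They use the malicious part to hold a trigger. We use it to run a counter that adds up the privacy loss of one further sample.

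*Scope: worst-case guarantees.* Our theorems concern what a privacy analysis can prove. The polynomials in our bounds are large, and we claim neither practicality nor stealth. We consider public initializations and no momentum or weight decay. The network result requires a sufficiently large data set. Logistic regression is not covered.

### A. Main contributions

- **Tightness for linear SVMs.** For all hyperparameters and zero initialization, the worst-case last-iterate privacy curve of the hinge loss equals the composition curve, already in dimension $O(\log T)$. Convexity alone therefore gives no amplification (Theorem 1).
- **Tightness for ReLU networks.** The same curve is attained by deep networks with squared or logistic loss and an untampered initialization, while all layers train on clean data (Theorem 2).
- **Unchanged benign behavior.** Clean predictions are preserved exactly for SVMs and asymptotically for networks (Corollary 1).
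- **A nearly optimal poison budget.** With $o(1)$ interacting samples per batch, every loss satisfies a strictly better privacy bound for large $T$. The threshold is thus one poison sample per batch, up to polylogarithmic factors (Theorem 3).

## II. Preliminaries

**Notation.** We write $T$ for the number of steps, $q\in(0,1]$ for the sampling rate, $\sigma>0$ for the noise multiplier, $C$ for the clipping norm and $\eta$ for the step size. We set $A=\max(1,q\sqrt T)$. For fixed $\sigma$, composition gives nontrivial privacy only when $A$ is bounded. The degree and coefficients of $\mathrm{poly}(\cdot)$ and the constants in $O(\cdot)$ depend only on $\sigma$.

**DP-SGD.** Each sample enters the batch $B_t$ independently with probability $q$, and
$$\Theta_t=\Theta_{t-1}-\eta\sum_{z\in B_t}\mathrm{clip}_C\nabla\ell(\Theta_{t-1};z)+\eta C\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I),$$
where $\mathrm{clip}_C\,g=g\min(1,C/\|g\|)$.

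**The composition curve.** Let $H_\varepsilon(\mu\|\nu)=\sup_{\mathcal E}\,[\mu(\mathcal E)-e^\varepsilon\nu(\mathcal E)]$, and define
$$P=\mathcal N(0,\sigma^2)^{\otimes T},\qquad Q=\big((1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(-1,\sigma^2)\big)^{\otimes T}.$$
Let $P_T$ and $Q_T$ be the laws of $\Theta_T$ without and with one additional sample, the *canary*. For every loss and data set, composition [17] gives
$$H_\varepsilon(Q_T\|P_T)\le H_\varepsilon(Q\|P),\qquad H_\varepsilon(P_T\|Q_T)\le H_\varepsilon(P\|Q).\tag{1}$$
The *privacy loss* of $Z\in\mathbb R^T$ is
$$\mathcal L=\log\frac{dQ}{dP}(Z)=q\sum_{t=1}^TS(Z_t),\qquad S(z)=\frac1q\log\Big(1-q+q\,e^{-(2z+1)/(2\sigma^2)}\Big).$$

**Threat model.** Before training, the attacker chooses poison samples and a canary. The learner trains on the clean data, the poison samples, and possibly the canary. The attacker then queries the real-valued output of the final model.

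**Definition 1 (Attacker's goal).** An attack is *$\beta$-tight* if, for every $\varepsilon\ge0$, events determined by the queries attain both bounds in (1) up to an additive $\beta e^\varepsilon$.

If $\beta$-tight attacks exist for all $\beta>0$, then (1) is the exact worst-case privacy curve.

## III. Overview

The attacker knows

1. the hyperparameters and the initialization, and
2. an *unused subspace*, to which all clean inputs are orthogonal.

For networks, the attacker also knows

3. the limiting distribution of the clean data.

If the clean set is empty or consists of blank inputs $x=0$, every direction is unused and item 3 is trivial. Differential privacy must cover such data sets, so items 2 and 3 do not weaken our conclusions about accountants.

The proof has three obstacles. A convex loss produces only monotone forces, so reading a weight necessarily disturbs it. The poison samples are themselves subsampled, which adds noise. Finally, a polylogarithmic budget cannot make this noise as small as $1/T$.

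Section IV overcomes these obstacles and treats SVMs. Section V treats networks, Section VI the clean task, and Section VII the necessary budget. Most proofs are in the appendix.

### A. Related work

**Amplification by iteration.** Feldman et al. [9] and Altschuler and Talwar [2] prove amplification for smooth convex losses. Bravo et al. [4] extend the method to Hölder gradients and find that it yields nothing for nondifferentiable convex losses. Theorem 1 gives a lower bound for the algorithm itself on such a loss.

**Tightness for designed losses.** The closest work is [3], whose nonconvex loss stores the running log-likelihood ratio in the high-order digits of a parameter. We borrow that idea. Steinke et al. [15] store the trajectory using a designed regularizer, or a designed model in which other samples protect the stored values. Cebere et al. [6] craft gradients and loss landscapes for known batches, and give evidence that small batches amplify privacy. Theorem 3 proves a statement of this kind under Poisson sampling.

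**Attacks on standard models.** Jagielski et al. [11] audit DP-SGD with poison in low-variance directions, and Tramèr et al. [16] use poison to increase the leakage of other samples. Feng and Tramèr [10] tamper with pretrained weights so that the canary's gradient concentrates on one unit. A constant canary gradient exposes only $\sum_tZ_t$, which is the linear-loss experiment of [15]. That experiment is tight for $q=1$ but loses information for $q<1$. See [12] for a recent account of audits.

**Computing with gradient descent.** Chatziafratis et al. [7] encode circuits in SVM updates, using a noiseless learner and a prescribed sample order. We have neither, so our counter keeps its own clock and corrects its own errors.

## IV. Recording attack

### A. Recording the privacy loss

**Definition 2 (Recording).** Suppose each of the two runs carries independent variables $Z$ and $\omega$. Here $Z\sim P$ without the canary, $Z\sim Q$ with it, and $\omega$ has the same law in both. The runs *record with error $\vartheta$* if there is a function $\hat{\mathcal L}(Z,\omega)$ such that, in both runs,

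- $\Pr[|\hat{\mathcal L}-\mathcal L|>\vartheta]\le\vartheta$, and
- a fixed function of the final observation equals $\hat{\mathcal L}$ with probability at least $1-\vartheta$.

**Lemma 1.** *Recording with error $\vartheta\le1$ gives a $6\vartheta$-tight attack.*

We next discretize $S$.

**Lemma 2.** *Let $\lambda\in(0,1)$. There are $0<h\le\min(1,\sigma/12)$, $r>0$, an integer $K\ge2$, and a function $\hat S$, with $1/h,r,K\le\mathrm{poly}(1/\lambda)$, such that:*

1. *$\hat S$ is constant on each cell $[jh,(j+1)h)$, on $(-\infty,-r]$, and on $[r,\infty)$.*
2. *Its values lie in a translate of $h\{0,\dots,K\}$.*
3. *$\mathbb E(\hat S(Z+E)-S(Z))^2\le\lambda^2$ whenever $Z\sim\mathcal N(0,\sigma^2)$ or $Z\sim\mathcal N(-1,\sigma^2)$, and $\mathbb EE^2\le4h^2$.*

If the errors have short memory, $\lambda$ need not shrink with $T$.

**Lemma 3.** *Let $X_t=(Y_t,Y_{t-1},Y_{t-2})$, where $X_0$ is fixed and $Y_t=Z_t+E_t(X_{t-1},\omega_t)$. Assume that the $\omega_t$ are independent of each other and of $Z$, and that $\mathbb E\,E_t(x,\omega_t)^2\le4h^2$ for all $t$ and $x$. Then there is one constant $\bar c$ such that, for both $Z\sim P$ and $Z\sim Q$,*
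$$\Big\|q\sum_{t=1}^T\hat S(Y_t)-\bar c-\mathcal L\Big\|_{L^2}\le20A^2\lambda .$$

**Proof overview.** The errors may produce a large bias. However, the chain forgets its past quickly and the canary is drawn with probability $q$, so the bias is almost the same in both runs.

### B. A convex counter

**Definition 3 (Gate).** A gate $(\alpha,n,\theta)$ exerts the force $\alpha n\,\mathbf 1\{n\cdot v<\theta\}$ on $v\in\mathbb R^d$. It is *convex* if $\alpha>0$. A *$\gamma$-realization* replaces each convex gate by $\lfloor\alpha/(q\gamma')\rfloor$ samples, where $\gamma'\in(0,\gamma]$ may depend on the gate, and runs
$$v_t=v_{t-1}+\sum_{\text{drawn samples}}\gamma'n\,\mathbf 1\{n\cdot v_{t-1}<\theta\}-b_te_u+\sigma\xi_t.\tag{2}$$
Here $u$ is a distinguished coordinate and $b_t\in\{0,1\}$ indicates that the canary is drawn.

**Proposition 1.** *Let $\vartheta\in(0,1)$ and $d=3\lceil\log_2T\rceil+10$. There are $U>0$, $\gamma\in(0,1/2]$, a start $v_0\in\mathbb R^d$, and convex gates such that:*

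1. *The number of gates, their weights $\alpha$, $U$ and $1/\gamma$ are at most $\mathrm{poly}(\log T,A,1/\vartheta)$.*
2. *Each gate has $|\theta|\le4U$ and $n\cdot v_0\ne\theta$. For some $i$, either $\|n-e_i\|_1\le1/8$ or $(n,\theta)=(-e_i,U)$.*
3. *Every $\gamma$-realization records with error $\vartheta$ from $v_T$. With probability at least $1-\vartheta/2$, decoding succeeds and all iterates lie in $(-U,4U)^d$.*

**Proof overview.** Each coordinate cycles through three distant zones, in which it receives, sends and restores a digit. Sending is compatible with convexity if the sender multiplies its own digit by a large negative number. The next phase undoes this multiplication. Three counters take turns, so that no step is missed.

### C. Linear classification

Let $\ell(w;x,y)=\max(0,1-y\,w\cdot x)$, with subgradient $-yx\,\mathbf 1\{y\,w\cdot x<1\}$. Write $\kappa=\eta C^2$.

**Theorem 1.** *Let $T,q,\sigma,C,\eta$ and $\beta\in(0,1)$ be arbitrary, and fix a subspace of dimension $3\lceil\log_2T\rceil+11$. There are a canary and*
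$$\mathrm{poly}(\log T,A,1/\beta,\kappa,1/\kappa)\,/\,q$$
*poison samples in this subspace, all of norm at most $C$, with the following property. For every clean set that leaves the subspace unused, they form a $\beta$-tight attack on DP-SGD started at $w_0=0$. The attack uses $3\lceil\log_2T\rceil+10$ queries. For a suitable nonzero initialization on the subspace, the dependence on $1/\kappa$ disappears.*

**Proof overview.** The length of a sample determines where its hinge lies. Far from the origin, short samples therefore realize the gates of Proposition 1 exactly. Additional samples move the weights to that region in the first step and then stay inactive.

## V. Beyond linear models: ReLU neural networks

Consider $f_\Theta(x)=M_p\,\rho(M_{p-1}\cdots\rho(M_1x))$ with $p\ge2$, scalar output and hidden widths $m_1,\dots,m_{p-1}$. Here $\rho$ is the ReLU, with $\rho'(0)=0$. The loss is squared or logistic, and all layers are trained.

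The clean set has $N$ samples, and its empirical distribution converges weakly to $\mu_{\rm cl}$ as $N\to\infty$. This holds almost surely for i.i.d. data. We use the usual normalization $\eta=\eta_0/(qN)$ in both runs, with an arbitrary fixed learning rate $\eta_0$.

**Definition 4 (Gain).** Let $c(\Theta)$ be the network's output when the first hidden layer outputs $e_1$. The *gain* at time $t$ is $c_t=c(\bar\Theta_t)$, where
$$\bar\Theta_0=\Theta_0,\qquad\bar\Theta_{t+1}=\bar\Theta_t-\eta_0\,\mathbb E_{z\sim\mu_{\rm cl}}\,\mathrm{clip}_C\nabla\ell(\bar\Theta_t;z).$$

We make three assumptions.

- **(A1)** The initial matrix $M_1$ maps an unused subspace $\mathcal U$ onto $\mathbb R^{m_1}$, and $\dim\mathcal U>m_1$.
- **(A2)** $c_t\neq0$ for $0\le t\le T$.
- **(A3)** For $t<T$ and $\mu_{\rm cl}$-almost every $z$, the clipped gradient is jointly continuous at $(\bar\Theta_t,z)$.

For blank clean data, (A3) holds and $c_t=c_0$. If the input dimension exceeds $m_1$, a Gaussian initialization then satisfies (A1) almost surely. It satisfies (A2) with probability at least $1-\sum_{l=2}^{p-1}2^{-m_l}$, since layer $l$ maps a nonzero vector to zero with probability $2^{-m_l}$.

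**Theorem 2.** *Assume (A1)–(A3), let $\beta\in(0,1)$, and let $\chi=\max_t|c_t|/\min_t|c_t|$. For all sufficiently large $N$, there is a $\beta$-tight attack with two queries and $\mathrm{poly}(T,1/\beta,\chi)/q$ poison samples. This number does not depend on $N$.*

*If the gain is constant and $\dim\mathcal U\ge m_1+3\lceil\log_2T\rceil+10$, then $\mathrm{poly}(\log T,A,1/\beta)/q$ poison samples and $3\lceil\log_2T\rceil+11$ queries suffice.*

**Proof overview.** All attack samples lie close to the kernel of $M_1$ and activate at most the first neuron. By homogeneity, the later layers only multiply their gradients by the gain. Short samples act as gates of either sign. The canary is long, so clipping turns its gradient into a full-size push on one direction of that neuron's weights.

## VI. Impact on clean data

**Corollary 1.** *Couple an attacked run and a clean run by using the same noise and the same clean batches. In Theorem 1, the two final models agree on every input orthogonal to the unused subspace. In Theorem 2, the difference of their parameters tends to zero in probability as $N\to\infty$.*

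*Proof.* In a linear model, a sample's clipped gradient is parallel to $x$ and depends on $w$ only through $w\cdot x$. The components of $w$ in the subspace and in its complement therefore evolve separately. This is the stepwise form of the functional equivalence in [14]. For networks, both runs converge to $\bar\Theta_T$ by Step 1 of Appendix D. ∎

## VII. Necessary poison budget

One sample can plant a backdoor [14]. Attaining the composition curve takes more.

**Theorem 3.** *Consider any model and loss, and a data set with $k$ samples besides the canary. Let $G=(k+1)q\le1$ and $\mu=q\sqrt T/\sigma$. For all $\varepsilon\ge0$, both $H_\varepsilon(Q_T\|P_T)$ and $H_\varepsilon(P_T\|Q_T)$ are at most*
$$H_\varepsilon\big(\mathcal N(\mu,1)\,\|\,\mathcal N(0,1)\big)+O\big(e^\varepsilon A\sqrt G\log(e/G)\big).$$
*Samples with identically zero gradient need not be counted in $k$. For linear models, neither do clean samples orthogonal to all attack samples.*

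**Proof overview.** Between two draws of the $k$ samples, nothing protects the canary's contribution from later noise. That noise erases almost everything except the linear part of the likelihood ratio.

To compare with (1), let $T\to\infty$ with $q\sqrt T\to\nu>0$. The composition curve converges to the Gaussian curve with parameter $\nu\sqrt{e^{1/\sigma^2}-1}$ [5]. This exceeds $\nu/\sigma$, by a factor of about $1.31$ at $\sigma=1$ and $3.66$ at $\sigma=1/2$. For small fixed $\beta$, a $\beta$-tight attack therefore needs $k=\Omega(1/q)$. For fixed $\kappa$, Theorem 1 matches this up to a polylogarithmic factor, as does Theorem 2 on blank clean data.

## VIII. Conclusion

For linear SVMs and for ReLU networks whose input dimension exceeds their first width, no last-iterate accountant valid for all data sets can improve on composition. Better guarantees need further assumptions, such as a bound on how many samples interact with the canary. Logistic regression, secret initializations and networks with few inputs remain open.

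## References

[1] M. Abadi et al. Deep learning with differential privacy. CCS 2016.

[2] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS 2022.

[3] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec 2024.

[4] M. Bravo, J. P. Flores-Mella, C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.

[5] Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. Harvard Data Science Review, 2020.

[6] T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. ICLR 2025.

[7] V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. COLT 2019.

[8] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

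[9] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.

[10] S. Feng, F. Tramèr. Privacy backdoors: Stealing data with corrupted pretrained models. arXiv:2404.00473.

[11] M. Jagielski, J. Ullman, A. Oprea. Auditing differentially private machine learning: How private is private SGD? NeurIPS 2020.

[12] S. Modi, S. Balaji, Y. Zhu, G. Kamath, K. Tian. Revisiting the provable-auditable privacy gap of DP-SGD. arXiv:2608.28934.

[13] M. Nasr, S. Song, A. Thakurta, N. Papernot, N. Carlini. Adversary instantiation: Lower bounds for differentially private machine learning. IEEE S&P 2021.

[14] T. Peinemann, P. Arnold, S. Berndt, T. Eisenbarth, E. Mohammadi. Provable one-poison backdoor attacks on linear models and ReLU neural networks. arXiv:2508.05600.

[15] T. Steinke, M. Nasr, et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. ICLR 2025.

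[16] F. Tramèr et al. Truth serum: Poisoning machine learning models to reveal their secrets. CCS 2022.

[17] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS 2022.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Extend $P$ and $Q$ to $(Z,\omega)$. Their likelihood ratio is still $e^{\mathcal L}$, so $\mathcal E=\{\mathcal L>\varepsilon\}$ attains $H_\varepsilon(Q\|P)$. Using $\hat{\mathcal E}=\{\hat{\mathcal L}>\varepsilon\}$ instead loses
$$\mathbb E_P\big[|e^{\mathcal L}-e^\varepsilon|\,\mathbf 1_{\mathcal E\triangle\hat{\mathcal E}}\big].$$
Let $\mathcal B=\{|\hat{\mathcal L}-\mathcal L|>\vartheta\}$. On $(\mathcal E\triangle\hat{\mathcal E})\setminus\mathcal B$ we have $|\mathcal L-\varepsilon|\le\vartheta$, so the integrand is at most $2\vartheta e^\varepsilon$. The event $\mathcal B$ contributes at most $Q(\mathcal B)+e^\varepsilon P(\mathcal B)\le2\vartheta e^\varepsilon$. Decoding failures cost at most another $2\vartheta e^\varepsilon$. For the other direction, exchange $P$ and $Q$ and negate $\mathcal L$ and $\hat{\mathcal L}$. ∎

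**Proof of Lemma 2.** Put $x=-(2z+1)/(2\sigma^2)$. From $qx\le\log(1-q+qe^x)\le q(e^x-1)$ we obtain $|S(z)|\le e^{|x|}$ and $|S'(z)|\le e^{|x|}/\sigma^2$.

Let $S_0$ be $S$ with its argument clamped to $[-r_0,r_0]$. Gaussian tails give $\|S(Z)-S_0(Z)\|_{L^2}=O(e^{-r_0})$. This is at most $\lambda/2$ for some $r_0=O(\log(2/\lambda))$. Both $|S_0|$ and its Lipschitz constant are at most
$$B=\max(1,\sigma^{-2})\,e^{(2r_0+1)/(2\sigma^2)}\le\mathrm{poly}(1/\lambda).$$

Set $h=\min(\sigma/12,\lambda/(8B))$, $r=r_0+1$, $K=\lceil2B/h\rceil+2$, and
$$\hat S(y)=h\big\lfloor S_0(h\lfloor y/h\rfloor)/h\big\rfloor.$$
Items 1 and 2 are immediate. Moreover $|\hat S(Z+E)-S_0(Z)|\le h+B(h+|E|)$, whose $L^2$ norm is at most $4Bh\le\lambda/2$. ∎

**Proof of Lemma 3.** *Mixing.* Given the past, the laws of $Y_t$ and $Z_t$ are within total variation distance $2h/(\sigma\sqrt{2\pi})\le1/12$. From any state $X_t$, the law of $X_{t+3}$ is thus within $1/4$ of one fixed law. Hence three steps contract total variation by a factor $1/2$, under either hypothesis.

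*Fluctuations.* Let $\Delta_t=\hat S(Y_t)-S(Z_t)$. Its conditional mean given the past is a function $g_t(X_{t-1})$. Lemma 2 gives $|g_t|\le\lambda$ and $\mathbb E\Delta_t^2\le\lambda^2$. The martingale $\sum_t(\Delta_t-g_t(X_{t-1}))$ therefore has variance at most $T\lambda^2$. Contraction gives
$$|\mathrm{Cov}(g_s(X_{s-1}),g_t(X_{t-1}))|\le2\lambda^2\,2^{-\lfloor|t-s|/3\rfloor},$$
and these bounds sum to at most $24T\lambda^2$. So $\sum_t\Delta_t$ has standard deviation at most $6\lambda\sqrt T$.

*Bias.* Let $\tau_t$ be the total variation distance between the laws of $X_t$ under the two hypotheses. Then $\tau_t\le tq$ and $\tau_{t+3}\le\tau_t/2+3q$, so $\tau_t\le6q$ for all $t$. By Lemma 2, the two versions of $g_t$ differ by at most $2q\lambda$ pointwise. Thus
$$|\mathbb E_Q\Delta_t-\mathbb E_P\Delta_t|\le2q\lambda+2\lambda\cdot6q=14q\lambda.$$
With $\bar c=q\sum_t\mathbb E_P\Delta_t$, the error is at most $6q\sqrt T\lambda+14q^2T\lambda\le20A^2\lambda$. ∎

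## Appendix B. Proof of Proposition 1

Apply Lemma 2 with $\lambda=\vartheta^2/(20A^2)$, and put $\iota=\log(8(d+1)T/\vartheta)$. Let $R$ be the least multiple of $h$ with $R\ge\max(r+1,\,3+\sigma\sqrt{2\iota})$.

The interval $[-R,R)$ consists of $J=2R/h$ cells. Let $j(y)\in\{0,\dots,J-1\}$ be the index of the cell containing $y$, clamped outside the interval. Then $\hat S(y)=h\,s(j(y))+\text{const}$ for a function $s$ with values in $\{0,\dots,K\}$. Set
$$W=8R,\qquad\Lambda=9J,\qquad\Lambda'=8(\Lambda^2+K)(\Lambda J+K),\qquad L=\lceil\log_2T\rceil+2 .$$

**Step 1: the program.** The coordinates are $u$ and the pairs $(a,l)$ with $a\in\{0,1,2\}$ and $0\le l\le L$. There are $3L+4=d$ of them. At time $t$, coordinate $u$ has phase $t\bmod3$, and $(a,l)$ has phase $(t-a-l)\bmod3$. The phases $0,1,2$ have offsets $0,2U,3U$. Let $o(t)$ be the vector of offsets at time $t$.

A state is *legal* at time $t$ if
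$$v_i=o_i(t)+WD_i+y_i,\qquad|y_i|<R,$$
where each *digit* $D_i$ is an integer admissible in the following table. In the last three rows, $l\ge1$.

| Coordinate | Phase | Admissible $D$ | Own update $\varphi$ | Sends |
|---|---|---|---|---|
| $u$ | any | $\Lambda j''-j'$, with $0\le j',j''<J$ | $-\Lambda D-j(y_u)$ | $j'$ to $(t\bmod3,\,0)$ |
| $(a,0)$ | 0 | $0$ | $0$ | |
| $(a,0)$ | 1 | $0\le D<J$ | $-\Lambda'D$ | $\Lambda^2D$ to $u$, and $s(D)$ to $(a,1)$ |
| $(a,0)$ | 2 | $-\Lambda'k$, with $0\le k<J$ | $0$ | |
| $(a,l)$ | 0 | $-K<D\le0$ | $-D$ | |
| $(a,l)$ | 1 | $0\le D<2K$ | $-\Lambda'D$ | $\lfloor D/K\rfloor$ to $(a,l+1)$, if $l<L$ |
| $(a,l)$ | 2 | $-\Lambda'k$, with $0\le k<2K$ | $-(k\bmod K)$ | |

The next digit of a coordinate is $\varphi$ plus what it receives. Let $\Gamma=W(1+D_{\max})$, where $D_{\max}$ is the largest value of $|D|$, $|\varphi|$ or the total amount sent in any row. Set $U=100\Gamma$. The start $v_0$ has all digits $0$ and all $y_i=h/2$.

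Write $Y_t$ for $y_u$ at time $t$. Let $j_t=j(Y_t)$, with $j_{-1}=j_{-2}=0$. We claim that at time $t$ the digit of $u$ is $\Lambda j_{t-2}-j_{t-1}$, and that the coordinate $(a,0)$ in phase 1 holds $j_{t-2}$. This is true at $t=0$. If it is true at $t$, then $u$ sends $j_{t-1}$ to the coordinate $(a,0)$ that enters phase 1, and the next digit of $u$ is
$$-\Lambda(\Lambda j_{t-2}-j_{t-1})-j_t+\Lambda^2j_{t-2}=\Lambda j_{t-1}-j_t .$$
This proves the claim. The other digits stay admissible, because every recipient other than $u$ is in phase 0.

For $l\ge1$, give $(a,l)$ the *value* $-D$, $D$ or $k\bmod K$ in phase 0, 1 or 2 respectively. The total $\sum_{a,\,l\ge1}K^{l-1}\,\mathrm{value}(a,l)$ increases by $s(j_{t-2})$ between times $t$ and $t+1$. No carry is lost at $l=L$, since the total is at most $TK<K^L$. At time $T$ the total is $\sum_{t=-2}^{T-3}s(j_t)$, and coordinate $u$ reveals $j_{T-2},j_{T-1},j_T$. Hence $v_T$ determines $\sum_{t=1}^T\hat S(Y_t)$.

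**Step 2: convex gates.** Assign to coordinate $i$ the force
$$F_i=\big[o_i(t+1)-o_i(t)+W(\varphi-D_i)-h\lfloor y_i/h\rfloor\big]e_i+W\cdot(\text{vector sent by }i).$$
Adding $F=\sum_iF_i$ to a legal state executes one program step and moves each $y_i$ into $[0,h)$.

The value $v_i$ determines the phase, digit and cell of coordinate $i$. So $F_i$ is a function of $v_i$ alone and is constant on cells. List the cells of all admissible digits of $i$, in all three phases, from left to right. For two consecutive cells, write the left value of $F_i$ minus the right value as $\alpha n$, with $n_i=1$. We show that $\alpha>0$ and $\|n-e_i\|_1\le1/8$. We also find $\theta$ such that, for all legal states at all times,
$$n\cdot v<\theta\iff v_i\text{ lies in the left cell or further left.}\tag{3}$$

*Same phase and digit.* Here $n=e_i$ and $\alpha\in\{h,h+W\}$. Take $\theta$ to be the common endpoint of the cells.

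*Same phase, consecutive digits $D<D^+$.* Since $2R\le W$,
$$\alpha\ge W\big(\varphi_{\rm left}-\varphi_{\rm right}+D^+-D-1\big).$$

- In the rows that send nothing, $n=e_i$. The bracket is at least $\Lambda'-1$ in row 4, equals $1$ in row 5, and is at least $\Lambda'-K$ in row 7. Row 2 has only one digit.
- For $u$, the bracket is at least $8J$. The amount sent changes by less than $J$, and the recipient has digit $0$.
- In rows 3 and 6, the bracket is $\Lambda'$. The amounts sent change by at most $\Lambda^2+K$ in total, and each recipient has $|D|+1\le\Lambda J+K$.

Let $o$ be the offset vector at the times when $i$ is in this phase. In each case $\|n-e_i\|_1\le1/8$, and $|(n-e_i)\cdot(v-o)|\le W/8$ at those times. Let $\bar v$ be the midpoint of the gap between the two cells, and take $\theta=\bar v+(n-e_i)\cdot o$. Then
$$n\cdot v-\theta=(v_i-\bar v)+(n-e_i)\cdot(v-o).$$
At those times, $|v_i-\bar v|\ge W/2-R=3W/8$. At all other times, $|v_i-\bar v|\ge U-2\Gamma=98\Gamma$, while the second term has absolute value at most $301\Gamma/8$. The first term always determines the sign, which proves (3).

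*Different phases.* The offset increments $2U,U,-3U$ decrease by at least $U$ from each zone to the next. Hence $\alpha\ge U-4\Gamma=96\Gamma$ and $\|n-e_i\|_1\le2\Gamma/\alpha\le1/48$. Take $\theta$ midway between the two offsets. Then $|v_i-\theta|\ge49\Gamma$ and $|(n-e_i)\cdot v|\le301\Gamma/48$, which proves (3).

By telescoping, on legal states $F$ equals the sum of these gates plus the sum of the rightmost values of the $F_i$. Every coordinate of this constant vector is within $3\Gamma$ of $-3U$. It is therefore a positive combination of always-active gates with $(n,\theta)=(-e_i,U)$. This proves item 2. The number of gates, their weights and $U$ are polynomial in $d,J,K,R$.

**Step 3: noise.** Let $\Sigma=\sum_{\rm gates}(1+\alpha)$ and $\gamma=h^2/(20\iota\Sigma)$. This completes item 1.

At a legal state, consider one coordinate of the deviation of the sampled force in (2) from $F$. Its mean has absolute value at most $\gamma\Sigma$, and its variance is at most $\gamma\Sigma$. Its random part is a sum of independent terms bounded by $\gamma$. So its second moment is at most $h^2$. By Bernstein's inequality, it exceeds $1$ in absolute value with probability at most $2e^{-\iota}$.

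Each Gaussian coordinate exceeds $\sigma\sqrt{2\iota}$ in absolute value with probability at most $2e^{-\iota}$. If neither event occurs, the next $y_i$ satisfies $|y_i|<h+2+\sigma\sqrt{2\iota}\le R$, including the canary's contribution. By a union bound, all states are legal and follow the program with probability at least $1-\vartheta/2$.

**Step 4: the recorded statistic.** Put $Z_t=\sigma\xi_{t,u}-b_t$, and let $\omega_t$ consist of the sampling bits of the poison samples at step $t$. While the program runs correctly,
$$Y_{t+1}=Z_{t+1}+\big(Y_t-h\lfloor Y_t/h\rfloor\big)+(\text{deviation in coordinate }u).$$
The last two terms together have second moment at most $4h^2$.

Apart from the constant gate, a gate with $n_u\ne0$ belongs to $u$, or to a coordinate $(a,0)$ at a phase boundary or between two phase-1 digits. By (3) and Step 1, whether it is active depends only on $t,j_t,j_{t-1},j_{t-2}$. The recursion therefore has the form required in Lemma 3. Use it to define $Y_t$ for all $t$, also after a failure.

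Set $\hat{\mathcal L}=q\sum_t\hat S(Y_t)-\bar c$. Lemma 3 gives $\|\hat{\mathcal L}-\mathcal L\|_{L^2}\le\vartheta^2$, so $\Pr[|\hat{\mathcal L}-\mathcal L|>\vartheta]\le\vartheta$ by Chebyshev's inequality. On the event of Step 3, $v_T$ determines $\hat{\mathcal L}$. ∎

## Appendix C. Proof of Theorem 1

Apply Proposition 1 with $\vartheta=\beta/6$, and put $V=\max(16U,\,2/(\kappa\gamma))$. Write the weights on the unused subspace as $\eta C\,(v+V\mathbf 1,\ v_*)$, with $v\in\mathbb R^d$ and $v_*\in\mathbb R$.

Every attack sample has label $1$ and input $C\tilde x$, with $\|\tilde x\|\le1$. It is never clipped. When drawn, it adds $\tilde x$ to $(v,v_*)$ exactly if
$$\kappa\,\tilde x\cdot(v+V\mathbf 1,\ v_*)<1.\tag{4}$$
Clean samples do not affect these coordinates.

**Gates.** For a gate with $\|n-e_i\|_1\le1/8$, take
$$\tilde x=(\gamma'n,\,0),\qquad\gamma'=\frac1{\kappa(\theta+V\,n\cdot\mathbf 1)}.$$
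Since $\theta+V\,n\cdot\mathbf 1\in[V/2,2V]$, we have $\gamma'\in[1/(2\kappa V),\gamma]$. Condition (4) is then exactly $n\cdot v<\theta$.

For the constant gates take $\tilde x=(-\gamma e_i,0)$, and for the canary take $\tilde x=(-e_u,0)$. These are active at all legal states, because $v+V\mathbf 1$ has positive entries there.

We have obtained a $\gamma$-realization with $\mathrm{poly}(\log T,A,1/\beta,\kappa)/q$ samples, and $d$ queries read $v_T$. By Lemma 1, this proves the theorem for the initialization $\eta C(v_0+V\mathbf 1,0)$.

**Starting from zero.** At $w_0=0$ every sample is active. Let $x_L$ be $V\mathbf 1+v_0+F(v_0)$ minus the expected total contribution of all gate samples. Add $k_1$ *launch* samples $\tilde x=(x_L/(qk_1),\,1/2)$, and put $a_*=2+2/\kappa$. For a sufficiently large $qk_1\le\mathrm{poly}(\log T,A,1/\beta,\kappa,1/\kappa)$, the following hold.

1. $\|x_L\|/(qk_1)\le\gamma$ and $\|x_L\|^2/(qk_1)\le\gamma$. Hence $v_1$ equals $v_0+F(v_0)-b_1e_u+\sigma\xi_1$, plus a centered deviation that obeys the bounds of Step 3 in Appendix B.
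2. $|x_L\cdot(v+V\mathbf 1)|\le qk_1$ at all legal states. By (4), the launch samples are inactive there whenever $v_*\ge a_*$.
3. With probability at least $1-\vartheta/4$, the launch samples add at least $a_*+R$ to $v_*$ in the first step.

Finally, add copies of $\tilde x=(0,\,1/(\kappa(a_*+R)))$. They are active exactly when $v_*<a_*+R$. By a Chernoff bound, polynomially many per batch ensure that they add at least $R$ in every step in which they are active, except with total probability $\vartheta/4$.

The union bound in Step 3 has room for a $(d+1)$-st coordinate, so the Gaussian increments of $v_*$ are also below $R$ in absolute value. By induction, $v_*\ge a_*$ at all times $t\ge1$. Steps 3 and 4 of Appendix B now apply unchanged, with total failure probability at most $\vartheta$. Lemma 1 completes the proof. ∎

## Appendix D. Proof of Theorem 2

All limits are for $N\to\infty$, so that $\eta\to0$. The number of attack samples is fixed. We use the same Gaussian noise and the same sampling bits of the attack samples for every $N$. The notation $O_P$ means bounded in probability, with all other parameters fixed.

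**Step 1: the clean trajectory.** We show $\Theta_t\to\bar\Theta_t$ in probability by induction on $t$. The attack samples and the Gaussian noise contribute $O_P(\eta)$ per step. The sampled clean gradient sum, divided by $qN$, differs from the empirical mean by $O_P(N^{-1/2})$. That mean converges to the expectation in Definition 4 by (A3), weak convergence and boundedness.

In particular, $c(\Theta_t)\to c_t$. Clean gradients vanish on the restriction of $M_1$ to $\mathcal U$, so this restriction changes only by $O_P(\eta)$.

**Step 2: emulating gates.** Let $d\le\dim\mathcal U-m_1$, and identify $\mathbb R^d$ isometrically with a subspace of $\mathcal U$ on which the initial $M_1$ vanishes. By (A1), there are $x^+,x^-\in\mathcal U$ that the initial $M_1$ maps to $(1,0,\dots,0)$ and $(0,-1,\dots,-1)$. Define $v_t^N$ by writing the first row of $M_1$ at time $t$, restricted to $\mathbb R^d$, as $\eta C(v_t^N-v_0)$.

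Consider a triple $(\gamma',n,\theta)$, where $\gamma'\ne0$ has either sign, $n\cdot v_0\neq\theta$, and $|\gamma'c_t|\,\|n\|<1$ for all $t$. Let $\ell'$ be the derivative of the loss in the prediction. Choose $y\in\{\pm1\}$ and $\tau>0$ with $\tau\ell'(0,y)=C\gamma'$, and use the input
$$x=\tau\big(-n+\eta C(\theta-n\cdot v_0)\,x^++\sqrt\eta\,x^-\big).$$
At time $t$, the first neuron has preactivation
$$\tau\eta C\big(\theta-n\cdot v_t^N+O_P(\sqrt\eta)\big).$$
All other first-layer preactivations are $-\tau\sqrt\eta+O_P(\eta)$, and so are negative with probability tending to one.

By positive homogeneity, the output is $c(\Theta_t)$ times the activation of the first neuron. The output and the gradients of the later layers thus tend to zero. The gradient of the first row is $\ell'\,c(\Theta_t)\,x$ if the neuron is active, and zero otherwise. In the limit, the sample is unclipped and adds $c_t\gamma'n$ to $v$ when active.

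For the canary, use $x=\tau(e_u+\sqrt\eta\,(x^++x^-))$. Choose its label so that $\ell'(0,y)c_0>0$, and choose $\tau$ so that $\tau|\ell'(0,y)c_t|>C$ for all $t$. With probability tending to one, it activates exactly the first neuron and is clipped. In the limit it adds $-\varsigma_te_u$, where $\varsigma_t=\mathrm{sign}(c_t/c_0)$.

By induction, $v_t^N$ converges in probability to the process
$$v_{t+1}=v_t+c_t\sum_{\rm drawn}\gamma'n\,\mathbf 1\{n\cdot v_t<\theta\}-\varsigma_tb_{t+1}e_u+\sigma\xi_{t+1}.\tag{5}$$
The indicators converge because $n\cdot v_0\ne\theta$ and $v_t$ has a density for $t\ge1$.

**Step 3: reading the state.** With probability tending to one,
$$f_{\Theta_T}(x^++x^-+e_i)-f_{\Theta_T}(x^++x^-)=c(\Theta_T)\,\eta C\,(v_T^N-v_0)_i .$$
So $d+1$ queries give an estimate that converges in probability to $v_T$. Our decoders are locally constant almost everywhere. Their failure probability for the network therefore exceeds that for (5) by $o(1)$.

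If the gain is constant, divide each $\gamma'$ in a $\gamma$-realization by $c_0$. Then (5) becomes (2). Proposition 1 with $\vartheta=\beta/6$ and Lemma 1 prove the second statement.

**Step 4: varying gain.** Take $d=1$, $\vartheta=\beta/6$ and $\lambda=\vartheta^2/T$. Define $\iota,R,J,W,j,s$ as in Appendix B. The legal states at time $t$ are now
$$v=W\big(t(TK+1)+k\big)+y,\qquad k\in\{0,\dots,TK\},\quad|y|<R,$$
and $v_0=h/2$. For $t<T$, prescribe the force
$$W(TK+1+s_t)-h\lfloor y/h\rfloor,\qquad s_0=0,\quad s_t=s(j(\varsigma_{t-1}y))\ \text{ for }t\ge1 .$$
This force advances the time and adds $s_t$ to $k$.

Legal states at different times are disjoint. The force divided by $c_t$ is therefore a single step function of $v$ with $O(T^2KJ)$ pieces. Up to cell endpoints, which have probability zero, it is a sum of that many gates with $n=1$ and signed weights $\alpha$.

Let $c_{\max}=\max_t|c_t|$, $\Sigma=\sum(1+|\alpha|c_{\max})$ and $\gamma=h^2/(20\iota\Sigma)$. Realize each gate by $\lfloor|\alpha|c_{\max}/(q\gamma)\rfloor$ samples with $\gamma'=\mathrm{sign}(\alpha)\gamma/c_{\max}$. This takes $\mathrm{poly}(T,1/\beta,\chi)/q$ samples. The bounds in Step 3 of Appendix B apply to (5), so the program runs correctly with probability at least $1-\vartheta/2$.

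Put $Z_t=\varsigma_{t-1}\sigma\xi_t-b_t$, and let $y_t$ be the value of $y$ at time $t$. Then $\varsigma_{t-1}y_t=Z_t+E_t$ with $\mathbb EE_t^2\le4h^2$, where we set $E_t=0$ after a failure. When the program runs correctly, $v_T$ determines $\hat{\mathcal L}=q\sum_t\hat S(Z_t+E_t)$. Lemma 2 and the triangle inequality give $\|\hat{\mathcal L}-\mathcal L\|_{L^2}\le T\lambda=\vartheta^2$. Chebyshev's inequality, Step 3 and Lemma 1 prove the first statement. ∎

## Appendix E. Proof of Theorem 3

Samples with zero gradient have no effect. In a linear model, orthogonal clean samples affect only an independent component that has the same law in both runs. We discard both kinds.

Measure the parameters $v$ in units of $\eta C$. A drawn canary adds a vector $g(v)$ with $\|g(v)\|\le1$. Let $Q'_T$ be the final law when the canary instead adds $q\,g(v)$ at every step. An adaptive composition of $T$ Gaussian mechanisms with sensitivity $q$ and noise $\sigma$ is $\mu$-Gaussian DP [8]. That is, both divergences between $P_T$ and $Q'_T$ are at most $H_\varepsilon(\mathcal N(\mu,1)\|\mathcal N(0,1))$. It remains to bound $\mathrm{TV}(Q_T,Q'_T)$.

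**Blocks.** Condition on the sampling bits of the $k$ samples. Let $m=\lceil1/G\rceil$, so that $mq\le2$. Start a block at the steps $1,m+1,2m+1,\dots$, and at every step that draws one of these samples. The expected number of blocks is at most $1+2TG$.

Fix a block of length $l\le m$ and its initial state. All expectations and norms below refer to the run without the canary. In that run, the endpoint of the block is a fixed vector plus $\sigma(\xi_1+\dots+\xi_l)$. Put
$$\zeta_t=g(v_{t-1})\cdot\xi_t/\sigma,\qquad a_t=\|g(v_{t-1})\|^2/\sigma^2\le\sigma^{-2}.$$
The other two runs have path densities $\Pi=\prod_tr_t$ and $\Pi'=\prod_tr'_t$, where
$$r_t=1+q\big(e^{\zeta_t-a_t/2}-1\big),\qquad r'_t=e^{q\zeta_t-q^2a_t/2}.$$

**Linearization.** The $r_t-1$ are martingale differences with conditional variance $O(q^2)$. Since $mq^2\le2$, the partial products $\Pi_t$ satisfy $\mathbb E(\Pi_t-1)^2=O(mq^2)$. Hence
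$$\Pi-1-\sum_t(r_t-1)=\sum_t(\Pi_{t-1}-1)(r_t-1)$$
is an orthogonal sum with $L^2$ norm $O(mq^2)=O(q)$. The same holds for $\Pi'$, and $\|r'_t-1-q\zeta_t\|_{L^2}=O(q^2)$. Therefore
$$\Big\|\Pi-\Pi'-q\sum_t\psi_t\Big\|_{L^2}=O(q),\qquad\psi_t=e^{\zeta_t-a_t/2}-1-\zeta_t .$$

**Conditioning on the endpoint.** Let $i=l-t+1$, and condition on the past before step $t$. The endpoint then reveals exactly $\xi_t+\dots+\xi_l$. Given this sum, $\zeta_t$ is Gaussian with variance $a_t(1-1/i)$ and a mean $\bar\zeta\sim\mathcal N(0,a_t/i)$. The conditional mean of $\psi_t$ is $e^{\bar\zeta-a_t/(2i)}-1-\bar\zeta$, whose second moment is
$$e^{a_t/i}-1-a_t/i=O(i^{-2}).$$
The endpoint densities $\bar\Pi,\bar\Pi'$ are the conditional expectations of $\Pi,\Pi'$ given the endpoint. Jensen's inequality and summation over $i$ give
$$\|\bar\Pi-\bar\Pi'\|_{L^2}=O(q\log(em)).$$

The partial products of $\Pi'$ have fourth moments at most $e^{6mq^2/\sigma^2}=O(1)$. Burkholder's inequality thus gives $\mathbb E(\Pi'-1)^4=O(m^2q^4)=O(q^2)$, and so $\Pr[\bar\Pi'<1/2]=O(q^2)$. Consequently,
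$$\mathbb E\Big(\sqrt{\bar\Pi}-\sqrt{\bar\Pi'}\Big)^2\le2\|\bar\Pi-\bar\Pi'\|_{L^2}^2+\Pr[\bar\Pi'<1/2]=O\big(q^2\log^2(em)\big).$$

**Combining the blocks.** This bound on the squared Hellinger distance is uniform in the initial state, so it adds up along the Markov chain of block endpoints. Total variation is at most the Hellinger distance. Averaging over the sampling bits and using $q^2\le G$, we obtain
$$\mathrm{TV}(Q_T,Q'_T)^2=O\big((1+2TG)\,q^2\log^2(em)\big)=O\big(A^2G\log^2(e/G)\big).$$
Replacing $Q'_T$ by $Q_T$ changes either divergence by at most $e^\varepsilon\,\mathrm{TV}(Q_T,Q'_T)$. ∎
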